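\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{palatino,amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{The Minimax Regret of Differentially Private\\ Bandit Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private (DP) online maximization of monotone submodular functions with bandit feedback. In each of $T$ rounds a learner selects at most $k$ of $n$ items and sees only the value of the selected set. The best known private algorithm has $(1-1/e)$-regret $\widetilde O(k^2n^{2/3}T^{2/3}/\varepsilon)$.

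For every fixed ratio $0<\alpha<1-1/e$ and all large $n\ge k^2$, we show that the optimal $\alpha$-regret is $\widetilde\Theta(\min\{T,\,nk+n/\varepsilon\})$. The price of privacy is therefore additive and does not grow with $k$. Our algorithm is $(\varepsilon,0)$-DP, runs in polynomial time, and needs one bit of feedback per round. The lower bound also covers approximate DP and exact feedback.

At the ratio $1-1/e$ itself, the algorithm has regret $O(nk^4\log^3n\log(nT)/\varepsilon)$, and we prove that pure DP forces logarithmic growth in $T$. The optimal dependence on the horizon is thus $\Theta(\log T)$. Finally, this ratio is harder than every smaller constant: it requires regret $\widetilde\Omega(\min\{T,\sqrt{nkT},nk^2\})$ even without privacy.
\end{abstract}

\section{Introduction}

A system that learns from its users can also expose them. When a retailer adjusts the products on its front page in response to clicks, what it shows to later visitors carries information about earlier ones. This paper asks how much payoff such a system must give up to keep its visitors private, when the response to the displayed products is the only feedback it gets.

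The value of a display is naturally modeled by a \emph{monotone submodular} function: an extra item never hurts, but it helps less when more items are already shown. In the online problem, there is a ground set $U$ of $n$ items and an unknown sequence of such functions $f_1,\dots,f_T:2^U\to[0,1]$. In round $t$ the learner chooses a set $S_t$ of at most $k$ items and earns $f_t(S_t)$. Under \emph{bandit feedback}, this number is all it learns about $f_t$.

Even offline, no polynomial-time algorithm beats the approximation ratio $1-1/e$ by a constant unless $\mathrm{P}=\mathrm{NP}$ \citep{feige}. The learner is therefore judged by its \emph{$\alpha$-regret}, for $\alpha\le 1-1/e$:
\[
\mathcal R^\alpha_T=\alpha\cdot\OPT-\sum_{t=1}^Tf_t(S_t),\qquad\text{where }\ \OPT=\max_{|S|\le k}\sum_{t=1}^Tf_t(S).
\]

Each function $f_t$ is the data of one person. We require \emph{differential privacy} \citep{dmns}: replacing a single $f_t$ must have little effect on the distribution of the whole sequence $S_1,\dots,S_T$. \citet{pc} introduced this problem and gave an approximately private algorithm with $(1-1/e)$-regret $\widetilde O(k^2n^{2/3}T^{2/3}/\varepsilon)$. That bound grows polynomially with the horizon, is multiplied by the privacy cost $1/\varepsilon$, and falls below $T$ only after about $k^6n^2/\varepsilon^3$ rounds. No lower bound accompanied it. Throughout, tildes hide powers of $\log(nT)$ and, for approximate DP, of $\log(1/\delta)$.

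\paragraph{Motivating Example.} A shop has $n$ products and room to show $k$ of them. Visitor $t$ likes a private set $B_t$ of products and clicks if at least one of them is shown, so $f_t(S)=\one\{S\cap B_t\neq\emptyset\}$. The shop records only whether there was a click. How many visitors does it need before it can privately collect a constant fraction of the best fixed display's clicks, if that display attracts a constant fraction of visitors? For a catalog with $n\ge k^2$ products, we show that the answer is $nk+n/\varepsilon$, up to logarithmic factors.

\subsection{Our Results}

Our first result determines the optimal regret for every constant ratio below $1-1/e$. It combines Theorems~\ref{thm:bdp}, \ref{thm:breg} and~\ref{thm:lb1}.

\begin{theorem}[Informal]\label{thm:inf1}
Fix $0<\alpha<1-1/e$ and let $n\ge k^2$ be large. Algorithm~\ref{alg:bandit} is $(\varepsilon,0)$-DP and satisfies
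\[
\E[\mathcal R^\alpha_T]=O\Big(nk\log n+\frac{n\log^2n\,\log(nT)}{\varepsilon}\Big).
\]
Every $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon k/n$ has $\E[\mathcal R^\alpha_T]=\Omega(\min\{T,\,nk+n/\varepsilon\})$ on some input.
\end{theorem}

The term $nk$ is necessary without privacy. So, up to logarithmic factors, privacy is free for all $\varepsilon\ge1/k$, and protecting a display of $k$ items costs as much as protecting a display of one item.

Our second result concerns the exact ratio $1-1/e$. It combines Theorems~\ref{thm:breg}, \ref{thm:lb2} and~\ref{thm:lb3}.

\begin{theorem}[Informal]\label{thm:inf2}
For $\alpha=1-1/e$, Algorithm~\ref{alg:bandit} has expected regret $O(nk^4\log^3n\log(nT)/\varepsilon)$. If $n/k$ and $\varepsilon T/k$ exceed a constant, every $(\varepsilon,0)$-DP algorithm has regret $\Omega\big(\frac k\varepsilon\log\frac{\varepsilon T}k\big)$. If $n\ge k^2$ is large, every algorithm, private or not, has regret $\widetilde\Omega(\min\{T,\sqrt{nkT},nk^2\})$.
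\end{theorem}

Like \citet{sg} and \citet{pc}, we arrange about $k$ experts in a line, and each one learns an item that complements the choices before it. We make three changes.

First, each expert sees only a random sample of about $n/k$ items. The total number of marginal values to be learned is then about $n$.

Second, an exploration round tests many of one expert's items at once, using random signs. This saves a factor of order $k$. Testing items together biases the estimates, because the items interact. We control the bias by adding a few uniformly random items to every set we play.

Third, the expert never releases its estimates. One click moves many of them, and releasing them all would give back the factor just saved. The expert only reveals, a few times, that its current item has fallen behind and which item replaces it. Then it forgets its data and restarts. We show that the payoff collected between restarts pays for them, so the regret does not accumulate over time.

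Section~\ref{sec:small} gives a variant with regret $\widetilde O(nk/\varepsilon)$ for every $n$ and fixed $\alpha<1-1/e$. For constant $\varepsilon$, this matches our lower bound whenever $n/k$ exceeds a constant. Three questions remain open: the power of $k$ at the exact ratio $1-1/e$, which for constant $\varepsilon$ lies between $2$ and $4$; the dependence on $\varepsilon$ when $n<k^2$; and the coefficient of $\log T$. Our regret bounds are for sequences fixed in advance, and we have not optimized constants.

\subsection{Related Work}

Without privacy, \citet{sg} obtained $(1-1/e)$-regret of order $T^{2/3}$ under bandit feedback, and \citet{wan23} asked whether this rate is optimal. \citet{wz} obtain $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ for all matroids, and \citet{nt} obtain a $\sqrt T$ rate for a cardinality constraint from exact function values. The lower bounds of \citet{tjj} compare with a greedy solution, which is a different benchmark. The ratio $1-(1-1/k)^k$ is due to \citet{nwf}. Restricting each greedy step to a random sample is the idea of \citet{mirz}, and \citet{fourati} used it for stochastic bandits. Random-sign estimation goes back at least to \citet{spall}.

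Private submodular maximization was studied offline by \citet{gupta}, \citet{mitrovic} and \citet{ghazi}, and under continual observation by \citet{chu}. These algorithms query the objective freely. The closest work to ours is that of \citet{pc}, whose model we use.

Our expert follows the perturbed leader \citep{kv}. \citet{asi23a,asi23b} used rare switching and the sparse vector technique for private prediction from experts, and \citet{ly} proved private small-loss bounds. We need a guarantee for signed estimates whose variance is much larger than their mean, and we prove it directly. For private adversarial bandits with one arm per round, see \citet{as} and \citet{art}.

Our lower bounds build on the change of measure of \citet{auer} and the hidden optimum of \citet{nw}. Logarithmic lower bounds are known for private counting \citep{dnpr,cohen} and for the exact regret of private bandits \citep{ss}. They do not directly apply here, since for $\alpha<1$ the learner may waste a constant fraction of all rounds.

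\section{Preliminaries}

We assume $1\le k\le n$, $n\ge2$ and $0<\varepsilon\le1$. We write $f(A\mid S)=f(A\cup S)-f(S)$ and identify an item with its singleton.

\begin{definition}[Monotone submodularity]
A function $f:2^U\to\mathbb R$ is monotone submodular if $f(a\mid S)\ge f(a\mid S')\ge0$ for all $a\in U$ and $S\subseteq S'\subseteq U$.
\end{definition}

The inputs $f_t$ are monotone submodular, take values in $[0,1]$, and have $f_t(\emptyset)=0$. For any monotone submodular $f$ and any sets $O,S$,
\begin{equation}\label{eq:greedy}
\sum_{o\in O}f(o\mid S)\ge f(O)-f(S).
\end{equation}
Let $\alpha_k=1-(1-1/k)^k$. Since $(1-1/k)/e\le(1-1/k)^k\le e^{-1-1/(2k)}$,
\begin{equation}\label{eq:alphak}
1-\frac1e+\frac1{8k}\ \le\ \alpha_k\ \le\ 1-\frac1e+\frac1k .
\end{equation}

Two input streams are \emph{neighbors} if they differ in at most one round.

\begin{definition}[Differential privacy]
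An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(F)\in E)\le e^\varepsilon\Pr(\mathcal A(F')\in E)+\delta$ for all neighbors $F,F'$ and all sets $E$ of output sequences. We write $\varepsilon$-DP when $\delta=0$.
\end{definition}

Privacy is preserved by post-processing. A Laplace variable $\Lap(\lambda)$ exceeds $x$ in absolute value with probability $e^{-x/\lambda}$. We use two standard mechanisms.

\begin{proposition}[AboveThreshold and Report Noisy Max; see \citealp{dr}]\label{prop:svt}
Suppose each of $q_1,\dots,q_N$ changes by at most $\Delta$ between neighbors. Let $\zeta_0,\dots,\zeta_N$ be independent $\Lap(\lambda)$ variables and let $h$ be fixed. The first index $j$ with $q_j+\zeta_j\ge h+\zeta_0$, or the report that there is none, is $(3\Delta/\lambda)$-DP. The index maximizing $q_j+\zeta_j$ is $(2\Delta/\lambda)$-DP.
\end{proposition}

For the first claim, shift $\zeta_0$ by $\Delta$ and the noise of the reported index by $2\Delta$. The second claim needs only the latter shift.

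A Gumbel variable of scale $D$ is $-D$ times the logarithm of a standard exponential variable. The following facts are standard.

\begin{proposition}\label{prop:gumbel}
Let $\xi\in\mathbb R^m$ have independent Gumbel coordinates of scale $D$, and let $Z\in\mathbb R^m$. Coordinate $a$ maximizes $Z+\xi$ with probability proportional to $e^{Z(a)/D}$. Moreover,
\[
\E[\max(Z+\xi)-\max\xi]=D\ln\Big(\frac1m\sum_ae^{Z(a)/D}\Big),\qquad \E[\max\xi-\min\xi]\le2D(1+\ln m).
\]
\end{proposition}

Finally, for a probability vector $p$, a vector $z\in[-1,1]^m$ and $D\ge1$, Jensen's inequality and $e^x\le1+x+x^2$ give
\begin{equation}\label{eq:hedge}
\langle p,z\rangle\ \le\ D\ln\langle p,e^{z/D}\rangle\ \le\ \langle p,z\rangle+\langle p,z^2\rangle/D,
\end{equation}
where exponentials and squares are taken coordinatewise.

\section{Experts Setting}

This section builds the private expert. In round $t$ it outputs an action $b_t\in[m]$ and then receives a vector $z_t\in[-1,1]^m$ of estimated gains.

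The expert works in \emph{blocks}. In a block it keeps a score for each action, equal to a random head start plus the gains received in the block. It holds its current action until a private test reports that the action trails the leader by about $h$. It then \emph{switches} to a noisy leader. After $C$ switches it discards all scores and starts a new block.

\begin{algorithm}[h]
\textbf{Initialize:} $L=1+\ln m$, \ $C=\lceil48L/\eta\rceil$, \ $\lambda=16C/\varepsilon$, \ $h=\eta D$.\\
\For{each block, until round $T$ has been played}{
Draw $\xi\in\mathbb R^m$ with independent Gumbel coordinates of scale $D$.\\
Set $s=\xi$ and $b=\argmax_as(a)$.\\
\For{$j=1,\dots,C$}{
Draw $\zeta\sim\Lap(\lambda)$.\\
\Repeat{$\max_as(a)-s(b)+\Lap(\lambda)\ge h+\zeta$}{In the next round $t$, output $b_t=b$, receive $z_t$, and set $s=s+z_t$.}
Switch: set $b=\argmax_a\,(s(a)+\Lap(\lambda))$, with fresh noise for each $a$.
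}
}
\caption{\textsc{LazyLeader}$(m,\eta,D,\varepsilon)$}\label{alg:lazy}
\end{algorithm}

Let $D_0=8\lambda\ln((m+2)T^2)/\eta$, so that $D_0=O(L\log(2mT)/(\eta^2\varepsilon))$.

\begin{theorem}\label{thm:edp}
Algorithm~\ref{alg:lazy} is $\varepsilon$-DP with respect to the stream $z_1,\dots,z_T$.
\end{theorem}

\begin{theorem}\label{thm:ereg}
Let $\eta\le1/400$ and $D\ge D_0$. Suppose that $z_1,\dots,z_T$ are independent of each other and of the algorithm's coins, and that
\[
\E z_t(a)=\mu_t(a)\ge0,\qquad\E z_t(a)^2\le\mu_t(a)+\nu_t,\qquad\nu_t\in[0,1].
\]
Then
\[
(1+400\eta)\,\E\sum_t\mu_t(b_t)\ \ge\ \max_a\sum_t\mu_t(a)-\frac{400}D\sum_t\nu_t-401DL .
\]
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:edp}}
Fix the Gumbel vectors and a transcript that lists the time and result of every switch. The transcript determines the blocks and the outputs. Its probability is a product of AboveThreshold and Report Noisy Max probabilities. Changing $z_{t_0}$ affects only the factors of the block containing round $t_0$, at most $C$ of each kind. Each score changes by at most $2$, and each gap $\max_as(a)-s(b)$ by at most $4$. By Proposition~\ref{prop:svt}, the probability changes by a factor of at most $\exp(C(12+4)/\lambda)=e^\varepsilon$. \qed

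\paragraph{Proof of Theorem~\ref{thm:ereg}}
We analyze the version in which every Laplace variable is clipped to $[-h/8,h/8]$. At most $(m+2)T$ such variables are used, so the two versions differ with probability at most $1/T$. Note that $h\ge8$, and hence $1/D\le\eta$.

In the clipped version, the gap $\max_as(a)-s(b)$ is at most $5h/4$ whenever an action is output. It is therefore always at most $5h/4+2\le2h$. It is at least $3h/4$ just before a switch and at most $h/4$ just after. So a switch raises $s(b)$ by between $h/2$ and $2h$.

Consider a block that starts in round $u$, and condition on everything before it. For $t$ in the block, let $Z_t=\sum_{j=u}^tz_j$ and $\Gamma_t=\sum_{j=u}^tz_j(b_j)$. Let $J_t$ count the block's switches up to the end of round $t$. At that moment $s(b)$ equals $\max\xi+\Gamma_t$ plus the increases at switches. Hence
\begin{equation}\label{eq:path}
\frac h2J_t\ \le\ \max(Z_t+\xi)-\max\xi-\Gamma_t\ \le\ 2h(J_t+1).
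\end{equation}
The right inequality gives $Z_t(a)-\Gamma_t\le\max\xi-\min\xi+2h(C+1)$, and $2h(C+1)\le98DL$. By Proposition~\ref{prop:gumbel} and optional stopping, every fixed action $a$ and every stopping time $\tau$ within the block satisfy
\begin{equation}\label{eq:block}
\E\sum_{t=u}^\tau\big(\mu_t(a)-\mu_t(b_t)\big)\le100DL .
\end{equation}

It remains to count blocks. Define the deterministic quantity
\[
\vol(u,v)=\eta\max_a\sum_{t=u}^v\mu_t(a)+\frac1D\sum_{t=u}^v\nu_t .
\]
The next lemma follows from the left inequality in \eqref{eq:path} and is proved in Appendix~\ref{app:survive}.

\begin{lemma}\label{lem:survive}
If $u\le v\le T$ and $\vol(u,v)\le2DL$, then a block that starts in round $u$ contains round $v$ with probability at least $1/2$.
\end{lemma}

Give each block the credit $\sum_t(\eta\mu_t(b_t)+\nu_t/D)$, summed over its rounds. Give the block containing round $T$ an extra credit of $DL$. We claim that every block has conditional expected credit at least $DL/4$.

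If $\vol(u,T)\le2DL$, this follows from Lemma~\ref{lem:survive} and the extra credit. Otherwise there is a $v$ with $DL\le\vol(u,v)\le2DL$, because one round adds at most $1$ to the volume. Let $a$ attain the maximum in $\vol(u,v)$, and let $\tau$ be the earlier of $v$ and the end of the block. By \eqref{eq:block} and Lemma~\ref{lem:survive}, the expected credit is at least
\[
\E\sum_{t=u}^\tau\Big(\eta\mu_t(a)+\frac{\nu_t}D\Big)-100\eta DL\ \ge\ \frac{DL}2-\frac{DL}4 .
\]

Let $W=\E\sum_t\mu_t(b_t)$. The total expected credit is $\eta W+\sum_t\nu_t/D+DL$, so the expected number of blocks is at most $4/(DL)$ times this. Summing \eqref{eq:block} over blocks gives
\[
\max_a\sum_t\mu_t(a)-W\le400\Big(\eta W+\frac1D\sum_t\nu_t+DL\Big).
\]
Removing the clipping changes $W$ by at most $1$, and $1+400\eta\le DL$. \qed

\section{Bandit Setting}

We now use $K\le k$ copies of Algorithm~\ref{alg:lazy}. Expert $i$ owns a table $v^i$ of random items, with $\ell+1$ rows and $g$ columns. Its actions are the cells of this table.

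Most rounds play the items recommended by the experts. The other rounds explore on behalf of one expert $i$. They play the items of experts $1,\dots,i-1$ together with a random set of \emph{probes} from table $v^i$. Every played set also contains $r$ uniformly random items. Since $r$ is much larger than $\ell$, the other probes add little value on average, and this limits how much they can hide an optimal item.

The parameter $\eta$ is such that $1/\eta\ge400$ is an integer.

\begin{algorithm}[h]
\textbf{Initialize:} $\ell=\lfloor\eta^2k\rfloor$, \ $r=\ell/\eta$, \ $K=k-r-\ell$, \ $g=\big\lceil\frac{n\ln(1/\eta)}{k(\ell+1)}\big\rceil$, \ $m=(\ell+1)g$, \ $D=\max\{k/\eta,D_0\}$.\\
For each $i\in[K]$, fill the $m$ cells of table $v^i$ with independent uniform items of $U$, and start a copy $\mathcal E_i$ of \textsc{LazyLeader}$(m,\eta,D,\varepsilon)$.\\
\For{$t=1,\dots,T$}{
Get a cell $b^i_t$ from each $\mathcal E_i$. Let $P^i_t=\{v^1(b^1_t),\dots,v^i(b^i_t)\}$ and $P^0_t=\emptyset$.\\
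Let $R_t$ consist of $r$ independent uniform items.\\
Set $I_t=0$ with probability $1-\eta$. Otherwise draw $I_t$ uniformly from $[K]$.\\
\eIf{$I_t=0$}{Play $S_t=R_t\cup P^K_t$.}{
Let $i=I_t$. Pick a uniform cell in each row and give it a uniform sign $\sigma_t(a)=\pm1$, all independently. Set $\sigma_t(a)=0$ on the other cells.\\
Play $S_t=R_t\cup P^{i-1}_t\cup\{v^i(a):\sigma_t(a)=1\}$.\\
Draw $y_t\sim\mathrm{Bernoulli}(f_t(S_t))$ and give the vector $y_t\sigma_t$ to $\mathcal E_i$.
}
Give the zero vector to every $\mathcal E_j$ with $j\neq I_t$.
}
\caption{\textsc{ProbeDP}$(k,\eta,\varepsilon)$}\label{alg:bandit}
\end{algorithm}

We have $K\ge(1-2\eta)k$, and every played set has at most $r+K+\ell=k$ items. A round takes $O(Km)$ arithmetic and sampling operations. The algorithm uses $f_t(S_t)$ only through the bit $y_t$, so it also works when the feedback is a single click with that mean.

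\begin{theorem}\label{thm:bdp}
Algorithm~\ref{alg:bandit} is $\varepsilon$-DP.
\end{theorem}

\begin{theorem}\label{thm:breg}
Let $1/(8k)\le\gamma\le1$ and $\eta=1/\lceil2006/\gamma\rceil$. For every $\alpha\le\alpha_k-\gamma$, Algorithm~\ref{alg:bandit} has
\[
\E[\mathcal R_T^\alpha]\le O\left(\Big(k^2+n\min\{k,\gamma^{-2}\}\log\frac2\gamma\Big)\Big(\frac{k\log n}{\gamma^2}+\frac{\log^2n\,\log(nT)}{\gamma^3\varepsilon}\Big)\right).
\]
\end{theorem}

By \eqref{eq:alphak}, the choice $\gamma=\max\{1-1/e-\alpha,\,1/(8k)\}$ gives the upper bounds in Theorems~\ref{thm:inf1} and~\ref{thm:inf2}.

\paragraph{Proof of Theorem~\ref{thm:bdp}}
Let two inputs differ in round $t_0$. Fix all coins except the experts' own, including uniform variables from which the bits $y_t$ are generated. If $I_{t_0}=0$, then $f_{t_0}$ is never used.

Otherwise let $i=I_{t_0}$, and also fix the coins of the experts other than $\mathcal E_i$. The input of an expert depends on the outputs of earlier experts only. So $\mathcal E_1,\dots,\mathcal E_{i-1}$ behave identically on the two inputs, and $\mathcal E_i$ receives two fixed streams that differ only in round $t_0$. Its outputs are $\varepsilon$-DP by Theorem~\ref{thm:edp}. The outputs of later experts, and all played sets, are functions of the outputs of $\mathcal E_i$ and of the $f_t$ with $t\ne t_0$. Post-processing and averaging over the fixed coins finish the proof. \qed

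\paragraph{Proof of Theorem~\ref{thm:breg}}
Let $\bar f_t(S)=\E f_t(S\cup R_t)$. This function is monotone submodular and at least $f_t$. Put
\[
X_i=\E\sum_t\bar f_t(P^i_t),\qquad q=\frac{\eta}{2gK}.
\]
Then $0\le X_0\le\dots\le X_K$, and the expected payoff is at least $(1-\eta)X_K$. The next lemma, proved in Appendix~\ref{app:est}, relates each expert's estimates to these quantities.

\begin{lemma}\label{lem:est}
Fix $i\in[K]$. Condition on the tables, the schedule $(I_t)_t$, and the coins of experts $1,\dots,i-1$ and of their exploration rounds. Then the input of $\mathcal E_i$ satisfies the hypotheses of Theorem~\ref{thm:ereg} for some $\mu_t,\nu_t$. After averaging over the conditioning,
\begin{align*}
\E\sum_t\mu_t(b^i_t)&\le q(X_i-X_{i-1}),\qquad\qquad \E\sum_t\nu_t\le2q(X_{i-1}+\OPT),\\
\E\max_a\sum_t\mu_t(a)&\ge\frac qk\big((1-\eta)\OPT-(1+2\eta)X_{i-1}\big).
\end{align*}
\end{lemma}

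If $X_K\ge\OPT$, the expected regret is at most zero. So assume $X_K\le\OPT$. Insert Lemma~\ref{lem:est} into Theorem~\ref{thm:ereg}, divide by $q$, and use $D\ge k/\eta$. This gives
\[
\OPT-X_i\le\Big(1-\frac1k\Big)(\OPT-X_{i-1})+400\eta(X_i-X_{i-1})+\frac{1603\eta}k\OPT+\frac{401DL}q .
\]
We unroll this recursion and use $(1-1/k)^K\le(1-1/k)^k+(k-K)/k\le1-\alpha_k+2\eta$. The result is
\[
(1-\eta)X_K\ \ge\ (\alpha_k-2006\eta)\OPT-802\,gk^2\cdot\frac{DL}\eta .
\]
Since $\ell+1\ge\max\{1,\eta^2k\}$, we have $gk^2\le k^2+n\min\{k,\eta^{-2}\}\ln(1/\eta)$. Since $1/\eta=O(k)$, we have $m=O(n)$ and $L=O(\log n)$. Substituting the value of $D$ proves the theorem. \qed

\section{Lower Bounds}

The bounds in this section allow unlimited computation and exact feedback. Each asserts that some fixed input causes the stated expected regret. It suffices to construct a random input, and we may shorten the horizon by making all later functions zero. The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha\in(0,1]$.

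\begin{theorem}\label{thm:lb1}
Let $n\ge C_\alpha k$. Every algorithm has $\alpha$-regret at least $c_\alpha\min\{T,nk\}$. Every $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon k/n$ has $\alpha$-regret at least $c_\alpha\min\{T,\,nk+n/\varepsilon\}$.
\end{theorem}

\begin{theorem}\label{thm:lb2}
Let $n\ge C_\alpha k$ and $T\ge C_\alpha k/\varepsilon$. Every $\varepsilon$-DP algorithm has $\alpha$-regret at least $c_\alpha\frac k\varepsilon\log\frac{\varepsilon T}k$, even if it sees all of $f_t$ after round $t$.
\end{theorem}

\begin{theorem}\label{thm:lb3}
Let $n\ge k^2$ exceed an absolute constant. Every algorithm has $(1-1/e)$-regret $\Omega(\min\{T,\sqrt{nkT},nk^2\}/\log^3n)$.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:lb1}}
Let $\beta=\alpha/36$ and $n\ge k/\beta^4$. Form a hidden set $G$ by including each item independently with probability $k/n$. In each round, form $B_t$ by including each item of $G$ with probability $1/(2k)$ and each other item with probability $\beta/k$, independently. Let $f_t(S)=\one\{S\cap B_t\ne\emptyset\}$.

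A set of $j=\min\{|G|,k\}$ items of $G$ earns at least $j/(3k)$ per round in expectation. Also $\E j=k-\frac12\E\big||G|-k\big|\ge k/2$. Hence $\E\OPT\ge T/6$.

Let $N_a=\sum_{t:\,a\in S_t}k/|S_t|$. This is at least the number of times $a$ is played, and $\sum_aN_a\le kT$. Put $H=kT/(\beta n)\le\beta T$. Write $\Pr_1$ and $\Pr_0$ for probabilities given $a\in G$ and given $a\notin G$. We prove the following in Appendix~\ref{app:change}.

\begin{lemma}\label{lem:change}
Suppose that $T\le\beta^4nk$, or that the algorithm is $(\varepsilon,\varepsilon k/n)$-DP and $T\le\beta^2n/(2\varepsilon)$. Then $\Pr_1(N_a>H)\le\Pr_0(N_a>H)+\beta$ for every $a$.
\end{lemma}

Since $\Pr(a\notin G)\ge1/2$, we have $\sum_a\Pr_0(N_a>H)\le2kT/H=2\beta n$. The expected payoff of $S_t$ is at most $\beta+|S_t\cap G|/(2k)$. Under either hypothesis of the lemma, the total expected payoff is thus at most
\[
\beta T+\frac1{2k}\sum_a\frac kn\big(H+T\,{\Pr}_1(N_a>H)\big)\le3\beta T .
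\]
So the regret is at least $\alpha T/12$. Longer horizons are handled by padding with zero functions. \qed

\paragraph{Proof of Theorem~\ref{thm:lb2}}
We make one item valuable at many time scales after a random starting point. To profit, the learner must play it rarely on the left of that point and often on the right, at many scales at once. The next lemma, proved in Appendix~\ref{app:dyadic}, shows that any fixed sequence has this pattern around very few points.

Consider a complete binary tree with $2^d$ leaves and a uniformly random leaf $u$. For $j\in[d]$, let $V_j$ be the set of leaves under the sibling of the depth-$j$ ancestor of $u$. Let $s_j=1$ if $V_j$ lies to the right of $u$, and $s_j=-1$ otherwise. Write $\bar x(V)$ for the average of a vector $x$ over $V$.

\begin{lemma}\label{lem:dyadic}
For $x\in[0,1]^{2^d}$ and $0\le\kappa\le1/2$, we have $\E\exp\big(\kappa\sum_js_j\bar x(V_j)\big)\le\exp(1+10\kappa^2d)$.
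\end{lemma}

Set $\theta=16/\alpha$, $\rho=e^{-2\theta}/10$, $\kappa=\rho(e^\theta-1)$, $w=\lceil1/\varepsilon\rceil$ and $d=\lfloor\log_2(T/(kw))\rfloor$. Choose $C_\alpha$ so that $n\ge e^\theta k$ and $\rho d\ge1$.

The input has $k$ independent stages. A stage consists of $2^d$ consecutive leaves of $w$ rounds each. Draw a uniform item $a$ and a uniform leaf $u$. For each $j$ with $s_j=1$, independently with probability $\rho$, declare one uniform leaf of $V_j$ \emph{active}. Set $f_t(S)=\one\{a\in S\}$ in the rounds of active leaves, and $f_t=0$ otherwise. A stage has $\rho d/2$ active leaves in expectation, and the $k$ drawn items together collect every active round. So $\E\OPT=kw\rho d/2$.

Fix a stage. Let $x_c$ be the fraction of the rounds of leaf $c$ in which $a$ is played, and put
\[
Y^+=\sum_{c\text{ active}}x_c,\qquad Y^-=\sum_{j:\,s_j=-1}\bar x(V_j).
\]
The payoff in the stage is $wY^+$. The plays before leaf $u$ are independent of $a$, so $\E Y^-\le dk/(2n)$.

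Let $\mathbb P$ be the joint law of the input's random choices and the plays. Let $\mathbb Q$ be the same law when the learner is given zero functions in this stage. Applying privacy once for each active round gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\varepsilon w\rho d/2\le\rho d$.

Under $\mathbb Q$, the vector $x$ is independent of $u$ and of the active leaves. Given $x$ and $u$, a level with $s_j=1$ contributes a factor of at most $1+\kappa\bar x(V_j)$ to the mean of $e^{\theta Y^+}$. Lemma~\ref{lem:dyadic} therefore gives $\E_{\mathbb Q}\exp(\theta Y^+-\kappa Y^-)\le\exp(1+10\kappa^2d)$. By the inequality $\E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^X$,
\[
\theta\E Y^+\le\rho d+1+10\kappa^2d+\frac{\kappa dk}{2n}\le4\rho d .
\]
So each stage pays at most $\alpha w\rho d/4$ in expectation, and the regret is at least $\alpha kw\rho d/4$. \qed

\paragraph{Proof of Theorem~\ref{thm:lb3}}
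The full proof is in Appendix~\ref{app:exact}. In the instance, ordinary sets of size $k$ fall slightly short of the ratio $1-1/e$. A hidden class of items closes the gap. Until many of these items are found, they can be recognized only by playing sets well below size $k$, which costs a constant per round. The optimum is hidden inside this class, so the learner cannot recover that cost later.

\section{Extension to Small Ground Sets}\label{sec:small}

When $n<k^2$, a sample of $n/k$ items is too small to fill a set with probes. This causes the term $k^2$ in Theorem~\ref{thm:breg}. In this range we can instead use a single learner over all of $U$ and release all its scores with noise. The algorithm and its analysis are in Appendix~\ref{app:small}.

\begin{theorem}\label{thm:small}
For every fixed $\alpha<1-1/e$ and all $n\ge k$, there is a polynomial-time $\varepsilon$-DP bandit algorithm with expected $\alpha$-regret $O(nk\log^4(nT)/\varepsilon)$.
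\end{theorem}

Together with Theorem~\ref{thm:lb1}, this shows that for constant $\varepsilon$ the optimal regret is $\widetilde\Theta(\min\{T,nk\})$ for all $n\ge C_\alpha k$.

\begin{thebibliography}{99}\small
\bibitem[Agarwal and Singh(2017)]{as} N.~Agarwal and K.~Singh. The price of differential privacy for online learning. \emph{ICML}, 2017.
\bibitem[Asi et~al.(2023a)]{asi23a} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private online prediction from experts: Separations and faster rates. \emph{COLT}, 2023.
\bibitem[Asi et~al.(2023b)]{asi23b} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Near-optimal algorithms for private online optimization in the realizable regime. \emph{ICML}, 2023.
\bibitem[Asi et~al.(2025)]{art} H.~Asi, V.~Raman, and K.~Talwar. Faster rates for private adversarial bandits. \emph{ICML}, 2025.
\bibitem[Auer et~al.(2002)]{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
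\bibitem[Chan et~al.(2011)]{css} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.
\bibitem[Chaturvedi et~al.(2026)]{chu} A.~Chaturvedi, M.~Henzinger, and J.~Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
\bibitem[Cohen et~al.(2024)]{cohen} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. \emph{COLT}, 2024.
\bibitem[Dwork et~al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2010)]{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem[Dwork and Roth(2014)]{dr} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
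\bibitem[Feige(1998)]{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem[Filmus and Ward(2014)]{fw} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM J. Comput.}, 2014.
\bibitem[Fourati et~al.(2024)]{fourati} F.~Fourati, C.~Quinn, M.-S. Alouini, and V.~Aggarwal. Combinatorial stochastic-greedy bandit. \emph{AAAI}, 2024.
\bibitem[Ghazi et~al.(2024)]{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. \emph{ICML}, 2024.
\bibitem[Gupta et~al.(2010)]{gupta} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.
\bibitem[Kalai and Vempala(2005)]{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 2005.
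\bibitem[Li and Ye(2026)]{ly} B.~Li and P.~Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
\bibitem[Mirzasoleiman et~al.(2015)]{mirz} B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause. Lazier than lazy greedy. \emph{AAAI}, 2015.
\bibitem[Mitrovic et~al.(2017)]{mitrovic} M.~Mitrovic, M.~Bun, A.~Krause, and A.~Karbasi. Differentially private submodular maximization: Data summarization in disguise. \emph{ICML}, 2017.
\bibitem[Nemhauser and Wolsey(1978)]{nw} G.~Nemhauser and L.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 1978.
\bibitem[Nemhauser et~al.(1978)]{nwf} G.~Nemhauser, L.~Wolsey, and M.~Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Program.}, 1978.
\bibitem[Nikolaou and Terzi(2026)]{nt} I.~Nikolaou and E.~Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
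\bibitem[Perez-Salazar and Cummings(2020)]{pc} S.~Perez-Salazar and R.~Cummings. Differentially private online submodular maximization. arXiv:2010.12816, 2020.
\bibitem[Shariff and Sheffet(2018)]{ss} R.~Shariff and O.~Sheffet. Differentially private contextual linear bandits. \emph{NeurIPS}, 2018.
\bibitem[Spall(1992)]{spall} J.~Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control}, 1992.
\bibitem[Streeter and Golovin(2008)]{sg} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. \emph{NIPS}, 2008.
\bibitem[Tajdini et~al.(2024)]{tjj} A.~Tajdini, L.~Jain, and K.~Jamieson. Nearly minimax optimal submodular maximization with bandit feedback. \emph{NeurIPS}, 2024.
\bibitem[Wan et~al.(2023)]{wan23} Z.~Wan, J.~Zhang, W.~Chen, X.~Sun, and Z.~Zhang. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. \emph{ICML}, 2023.
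\bibitem[Wan and Zhang(2026)]{wz} Z.~Wan and Z.~Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:survive}}\label{app:survive}

Run the block through round $v$ with no limit on the number of switches. It suffices to show $\E J_v\le C/2$. Let $p_t$ be the probability vector proportional to $e^{Z_{t-1}/D}$, with $Z_{u-1}=0$. With sums over $u\le t\le v$, put
\[
M=\max_a\sum_t\mu_t(a),\quad N=\frac1D\sum_t\nu_t,\quad Q=\E\sum_t\langle p_t,\mu_t\rangle,\quad\Phi=\E[\max(Z_v+\xi)-\max\xi].
\]
Proposition~\ref{prop:gumbel} gives $\Phi=\E\sum_tD\ln\langle p_t,e^{z_t/D}\rangle$. By \eqref{eq:hedge} and $1/D\le\eta$,
\[
Q\le\Phi\le(1+\eta)Q+N .
\]
By Jensen's inequality and independence, we also have $\Phi\le D\ln\max_a\E e^{Z_v(a)/D}\le(1+\eta)M+N$. Hence $Q\le2M+N$.

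If an action leads all others by more than $2h$ at the start of round $t$, it must be $b_t$. Given $Z_{t-1}$, action $a$ has such a lead with probability at least $e^{-2h/D}p_t(a)$. This follows from Proposition~\ref{prop:gumbel} after lowering coordinate $a$ by $2h$. Since $\mu_t\ge0$, we get $\E\Gamma_v=\E\sum_t\mu_t(b_t)\ge(1-2\eta)Q$. The left inequality of \eqref{eq:path} now yields
\[
\frac h2\E J_v\le\Phi-\E\Gamma_v\le3\eta Q+N\le6(\eta M+N)\le12DL .
\]
So $\E J_v\le24L/\eta\le C/2$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

Write $v=v^i$ and $P_t=P_t^{i-1}$. The conditioning fixes every $P_t$. The vector $z_t$ given to $\mathcal E_i$ then depends only on the coins of round $t$, so these vectors are independent.

Let $A$ denote a fresh random probe set drawn from table $v$ as in the algorithm. Let $A^{-a}$ be the part that comes from rows not containing cell $a$. Cell $a$ receives each sign with probability $1/(2g)$, so
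\[
\mu_t(a)=\frac{\one\{I_t=i\}}{2g}\,\E_A\bar f_t\big(v(a)\mid P_t\cup A^{-a}\big)\ \ge0 .
\]
Since $y_t^2=y_t$, the same computation gives
\[
\E z_t(a)^2=\mu_t(a)+\frac{\one\{I_t=i\}}g\E_A\bar f_t(P_t\cup A^{-a})\le\mu_t(a)+\nu_t,\qquad\nu_t:=\frac{\one\{I_t=i\}}g\E_A\bar f_t(P_t\cup A).
\]

Now average over the conditioning. The variable $I_t$ is independent of the tables and of the experts' outputs in round $t$. So the factor $\one\{I_t=i\}/(2g)$ averages to $q$ in each bound below.

The first bound follows from $\bar f_t(v(a)\mid P_t\cup A^{-a})\le\bar f_t(v(a)\mid P_t)$. For the second, use $\bar f_t(P_t\cup A)\le\bar f_t(P_t)+f_t(A)$. The law of $A$ does not depend on $t$ and $|A|\le k$, so $\sum_t\E f_t(A)\le\OPT$.

For the third bound, let $O$ be an optimal set with exactly $k$ items. Let $E$ be the event that table $v$ contains an item of $O$, and on $E$ let $a^*$ be the first cell that does. Then $\Pr(E)\ge1-e^{-km/n}\ge1-\eta$. The set $P_t$ is independent of $v$. Given $a^*$ and all other entries of the table, $v(a^*)$ is uniform on $O$. By \eqref{eq:greedy},
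\[
\E\big[\one_E\,\mu_t(a^*)\big]\ge\frac qk\Big((1-\eta)f_t(O)-\E\big[\one_E\,\bar f_t(P_t\cup A^{-a^*})\big]\Big).
\]
It remains to bound the last expectation by $(1+2\eta)\E\bar f_t(P_t)$. This is clear if $\ell=0$, since then $A^{-a^*}$ is empty.

Otherwise, let $\varphi(j)$ be the mean of $f_t$ on the union of $P_t$ and $j$ independent uniform items. The function $\varphi$ is nonnegative and concave, and $\varphi(r)=\E\bar f_t(P_t)$. The picked cells hold $\ell+1$ independent uniform items, and these include $A^{-a^*}$. So the expectation is at most
\[
\varphi(r+\ell+1)\le\Big(1+\frac{\ell+1}r\Big)\varphi(r)\le(1+2\eta)\varphi(r).
\]
Summing over $t$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:change}}\label{app:change}

Condition on $G\setminus\{a\}$. Let $\tau$ be the first round in which the running sum defining $N_a$ exceeds $H$, with $\tau=\infty$ if there is none. The event $E=\{N_a>H\}$ is determined by the learner's coins and the feedback before round $\tau$.

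Suppose first that $T\le\beta^4nk$. The feedback for a set $S$ has the same law under $\Pr_0$ and $\Pr_1$ unless $a\in S$. In that case its means satisfy $\beta|S|/(2k)\le p_0\le1/2$ and $0\le p_1-p_0\le1/(2k)$. The KL divergence of that round is at most
\[
\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac1{\beta k^2}\cdot\frac k{|S|}.
\]
By the chain rule, the divergence before round $\tau$ is at most $H/(\beta k^2)\le\beta^2$. Pinsker's inequality gives the claim.

Now suppose the second hypothesis holds. Let $a$ enter each $B_t$ with probability $p$, where $p$ ranges from $\beta/k$ to $1/(2k)$. Then
\[
\frac{d}{dp}\Pr(E)=\sum_t\big(\Pr(E\mid a\in B_t)-\Pr(E\mid a\notin B_t)\big).
\]
Let $E_t=\{a\in S_t,\ t<\tau\}$. This event depends only on $S_1,\dots,S_t$, so it is independent of $B_t$. Couple two runs that differ only in whether $a\in B_t$. Outside $E_t$, either the runs coincide or $E$ holds in both. So we may replace $E$ by $E\cap E_t$ in the $t$-th term.

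The two inputs are neighbors, so that term is at most $(e^\varepsilon-1)\Pr(E_t)+\delta$, where $\delta=\varepsilon k/n$. At most $H$ of the events $E_t$ occur, so the derivative is at most $2\varepsilon H+T\delta$. Integrating over $p$,
\[
{\Pr}_1(E)-{\Pr}_0(E)\le\frac{\varepsilon T}{\beta n}+\frac{\varepsilon T}{2n}\le\beta .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:dyadic}}\label{app:dyadic}

Reveal the path to $u$ from the root. Let $M_j$ be the average of $x$ under the depth-$j$ ancestor of $u$. Given the first $j-1$ steps, write the averages under the left and right children as $M_{j-1}-\Delta$ and $M_{j-1}+\Delta$.

The variable $Y=s_j\bar x(V_j)$ has mean $\Delta$, and $|Y|\le1$. The variable $W=M_j^2-M_{j-1}^2$ has mean $\Delta^2$, and $|W|\le2|\Delta|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
\[
\E e^{\kappa Y-W/16}\le1+\kappa\Delta-\frac{\Delta^2}{16}+2\kappa^2+\frac{\Delta^2}{32}\le1+10\kappa^2 .
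\]
Multiply these conditional bounds over $j$. The variables $W$ sum to $M_d^2-M_0^2\le1$, which gives the lemma. \qed

\section{Lower Bound at the Ratio $1-1/e$}\label{app:exact}

Here we prove Theorem~\ref{thm:lb3}. We may assume $T\le nk^3$. Let $\Lambda=\ln n$ and $\theta=10^4\Lambda\sqrt{nk/T}$, so that $\theta\ge10^4\Lambda/k$. If $\theta>1/8$, then $\sqrt{nkT}=O(nk\Lambda)$ and Theorem~\ref{thm:lb1} suffices.

So assume $\theta\le1/8$, which forces $k\ge8\cdot10^4\Lambda$. Put
\[
w=\lfloor\theta k/240\rfloor-1\ge30\Lambda,\qquad \pi=\frac{16k^2}{wn},\qquad\rho=1-\frac1k,\qquad\sigma^2=\frac1{100\Lambda}.
\]
For large $n$ we have $\pi\le1/200$.

\subsection{The Instance}

Let $\phi(i)=2-4i/k$ for $k/4\le i\le k/2$, and $\phi(i)=0$ otherwise. Let $\lambda_i=(1-\theta\phi(i))/k$. Define $d$, $\psi$ and $\chi$ by
\[
d(x)=\prod_{0\le i<x}(1-\lambda_i)=\rho^x\psi(x),\qquad
\chi(j)=\begin{cases}\rho^j,&0\le j\le w,\\ \rho^w\big(1-\frac{j-w}k\big),&w\le j\le k.\end{cases}
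\]
Both $d$ and $\chi$ are nonnegative, nonincreasing and convex. For $d$, convexity is the inequality $\lambda_{i+1}-\lambda_i\le\lambda_i\lambda_{i+1}$. It holds because the left side is at most $1/(2k^2)$ and the right side is at least $(7/8)^2/k^2$.

The factor $\psi(x)=\prod_{i<x}(1+\theta\phi(i)/(k-1))$ is nondecreasing. It equals $1$ for $x\le\lceil k/4\rceil$, and it equals a constant $\psi^*\ge1+\theta/10$ for $x\ge k/2$.

Form $G$ by including each item independently with probability $\pi$. Except with probability $n^{-20}$, we have $|G|\ge8k^2/w$. In the exceptional case we use zero functions. Otherwise let $O$ be a uniform $k$-subset of $G$, and set
\[
F_{G,O}(S)=1-d(|S\setminus G|)\,\rho^{|S\cap(G\setminus O)|}\,\chi(|S\cap O|).
\]
Each marginal of $F_{G,O}$ is a product of nonnegative nonincreasing factors, so $F_{G,O}$ is monotone submodular. Whenever $|S\cap O|\le w$, it agrees with
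\[
F_G(S)=1-\rho^{|S|}\psi(|S\setminus G|).
\]
Also $F_{G,O}(O)\ge1-w/k$, so \eqref{eq:alphak} gives
\begin{equation}\label{eq:bench}
(1-1/e)F_{G,O}(O)\ge\alpha_k-\theta/240 .
\end{equation}

Let $\omega_t=\frac12e^{\sigma Z_t}$, where the $Z_t$ are independent standard Gaussians. The input is $f_t=\min\{\omega_t,1\}F_{G,O}$ up to a round $T'\le T$ chosen below, and zero afterwards.

In the \emph{ideal experiment}, the feedback is $\omega_tF_G(S_t)$ instead, with the learner extended arbitrarily to values above $1$. This experiment does not depend on $O$. For any fixed feasible $S$,
\[
\Pr(|S\cap O|\ge w\mid G)\le\binom kw\Big(\frac k{|G|}\Big)^w\le e^{-w}.
\]
Also $\Pr(\omega_t>1)\le n^{-24}$. Hence the real and ideal experiments agree through round $T'$ except with probability $n^{-10}$.

Call a feasible set \emph{short} if $|S|\le3k/4$, and \emph{rich} if $|S\cap G|\ge k/4$. Define its \emph{loss} as $\alpha_k-F_G(S)$, which is nonnegative. A short set has loss at least $\rho^{3k/4}-\rho^k\ge1/20$. A set that is neither short nor rich has $F_G(S)=1-\rho^{|S|}\psi^*$, so its loss is at least $\theta/30$.

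The \emph{masked experiment} is the ideal one, except that every set that is not short gets feedback $\omega_t(1-\rho^{|S_t|}\psi^*)$. The two experiments play the same sets up to and including the first rich set.

\begin{lemma}\label{lem:search}
There is an integer $M=\Theta(nk/(\theta\Lambda^2))$ with the following property. In the masked experiment, let $\tau$ be the round of the $M$-th short set, or $\infty$ if there is none. With probability at least $3/4$, no rich set is played in rounds $t\le\min\{\tau,T\}$.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:lb3}}
Let $T'$ be the largest $t\le T$ with $\Pr(\tau<t)\le1/2$. Let $\mathcal L$ be the expected total loss through round $T'$ in the ideal experiment.

By Lemma~\ref{lem:search}, with probability at least $1/4$ no rich set is played by round $T'$. So $\mathcal L\ge\theta T'/120$. If $T'<T$, then $\Pr(\tau\le T')>1/2$. In that case, with probability at least $1/4$ the learner plays $M$ short sets by round $T'$ and before any rich set, so $\mathcal L\ge M/80$. In either case,
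\[
\mathcal L\ge\min\{\theta T/120,\ M/80\}=\Omega(\sqrt{nkT}/\Lambda^3).
\]
The multiplier $\min\{\omega_t,1\}$ is independent of $(G,O,S_t)$ and has mean at least $1/4$. By \eqref{eq:bench} and the coupling above, the real expected regret is at least $\frac14(\mathcal L-\theta T'/240-1)\ge\frac14(\mathcal L/2-1)$. \qed

\subsection{Proof of Lemma~\ref{lem:search}}

Set $H=\lfloor\sigma^2k^2/(2\cdot10^4\theta^2\Lambda)\rfloor$ and $M=\lfloor H/(400\pi)\rfloor$, which has the stated order. End the experiment at round $\min\{\tau,T\}$. Call an item \emph{heavy} at round $t$ if it lies in more than $H$ of the short sets among $S_1,\dots,S_t$.

Fix an item $a$. Whether $a\in G$ affects the feedback only for short sets containing $a$. It changes $F_G(S)$ by at most $2\theta/k$, and only when both values are at least $1-\rho^{k/4}\ge1/5$. So it shifts the mean of the Gaussian log-feedback by at most $10\theta/k$.

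Stop the run as soon as $a$ becomes heavy, before the feedback of that round. Given $G\setminus\{a\}$ and $a\in G$, the log-likelihood ratio of the stopped run is a martingale with conditionally Gaussian increments, plus half its total conditional variance. That variance is at most $100H\theta^2/(k\sigma)^2\le1/(200\Lambda)$. So the log-likelihood ratio exceeds $1$ with probability at most $n^{-25}$. Every event $E$ determined by the stopped run and $G\setminus\{a\}$ therefore satisfies
\begin{equation}\label{eq:flip}
\Pr(E,\ a\in G)\le3\pi\Pr(E,\ a\notin G)+n^{-25}.
\end{equation}

At most $Mk/H$ items ever become heavy. By \eqref{eq:flip}, the expected number of them in $G$ is at most $3\pi Mk/H+n^{-24}\le k/100$. So this number is below $k/8$ with probability at least $0.92$.

Now fix $t$. Let $Y$ count the items of $S_t\cap G$ that are not heavy at round $t$, with $Y=0$ if $t>\tau$. Apply \eqref{eq:flip} to the event that $t\le\tau$, that $a\in S_t$ is not heavy, and that exactly $j-1$ other items are counted by $Y$. Summing over $a$ gives
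\[
j\Pr(Y=j)\le3\pi k\Pr(Y=j-1)+n^{-24}.
\]
For $j\ge k/16$ we have $3\pi k/j\le1/2$. Hence $\Pr(Y=j)\le2^{-k/16}+2n^{-24}$ for $j\ge k/8$. By a union bound over $j$ and $t$, with probability at least $1-n^{-10}$ we have $Y<k/8$ in every round. When both this and the bound on heavy items hold, no played set is rich. \qed

\section{Extension to Small Ground Sets}\label{app:small}

Here we prove Theorem~\ref{thm:small}. The algorithm combines the binary tree mechanism \citep{dnpr,css} with a weighted sum of marginals, in the spirit of \citet{fw}.

Take a constant $\eta\le(1-1/e-\alpha)/12$ with $1/\eta\ge400$ an integer. Define $\ell,r,K,R_t$ as in Algorithm~\ref{alg:bandit}. Let $d=1+\lfloor\log_2T\rfloor$, and set
\[
w_i=\Big(1-\frac1k\Big)^{K-i},\qquad\lambda=\frac{d(\ell+1)}\varepsilon,\qquad D=\frac{\max\{k,\ d\lambda\ln(2nT^2)\}}\eta .
\]
The algorithm produces vectors $z_t\in\mathbb R^U$, with prefix sums $Z_t$. For each completed dyadic interval of rounds, it releases the sum of $z_t$ over that interval, with $\Lap(\lambda)$ noise in each coordinate. Adding at most $d$ released sums gives an estimate $\widetilde Z_t$ of $Z_t$.

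In round $t$, draw $K$ independent items from the distribution $\tilde p_t$ proportional to $e^{\widetilde Z_{t-1}/D}$. Let $P^i_t$ consist of the first $i$ of them. For each $i\in[K]$, explore at level $i$ with probability $\eta w_i/K$. With the remaining probability, play $R_t\cup P^K_t$ and set $z_t=0$.

To explore at level $i$, give independent uniform signs $\sigma_t(a)$ to a uniform $(\ell+1)$-subset of $U$, and set $\sigma_t=0$ elsewhere. Play $R_t\cup P^{i-1}_t$ together with the positive items. Draw $y_t\sim\mathrm{Bernoulli}(f_t(S_t))$ and set $z_t=y_t\sigma_t$.

\paragraph{Privacy.}
Fix the non-Laplace coins and the values of all released sums. Changing $f_{t_0}$ then changes only $z_{t_0}$, by at most $\ell+1$ in $\ell_1$-norm. This vector enters at most $d$ sums, so the joint density of the releases changes by a factor of at most $e^\varepsilon$. The played sets are a post-processing of the releases.

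\paragraph{Regret.}
Define $\bar f_t$ and $X_i$ as before, and again assume $X_K\le\OPT$. Put $q=\eta(\ell+1)/(2Kn)$. Let $A^{-a}$ contain each item of a uniform $\ell$-subset of $U\setminus\{a\}$ with probability $1/2$. Let $A_j$ be a uniform $j$-subset of $U$. Given the past, $z_t(a)$ has mean $\mu_t(a)$ and second moment at most $\mu_t(a)+\nu_t$, where
\[
\mu_t(a)=q\sum_iw_i\E\bar f_t(a\mid P^{i-1}_t\cup A^{-a}),\qquad\nu_t=2q\sum_iw_i\E\bar f_t(P^{i-1}_t\cup A_{\ell+1}).
\]
Replacing $A^{-a}$ by $A_\ell$ can only lower the expected marginal of $a$. Also $\E\bar f_t(A_\ell\mid P)\le\eta\bar f_t(P)$ for every $P$. Indeed, when $\ell\ge1$ the concavity used in Appendix~\ref{app:est} shows that one uniform item adds at most $\bar f_t(P)/r$. For an optimal set $O$ of size $k$, we obtain as in Lemma~\ref{lem:est} that
\begin{gather*}
\E\sum_t\langle\tilde p_t,\mu_t\rangle\le q\sum_iw_i(X_i-X_{i-1}),\qquad\E\sum_t\nu_t\le4qK\,\OPT,\\
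\frac1k\sum_{o\in O}\E\sum_t\mu_t(o)\ge\frac qk\sum_iw_i\big(\OPT-(1+\eta)X_{i-1}\big).
\end{gather*}

Let $p_t$ be proportional to $e^{Z_{t-1}/D}$. With probability at least $1-1/T$, we have $\|\widetilde Z_t-Z_t\|_\infty\le\eta D$ for all $t$, and then $p_t\le e^{2\eta}\tilde p_t$. For every item $o$ we have $Z_T(o)\le D\ln n+\sum_tD\ln\langle p_t,e^{z_t/D}\rangle$. Taking expectations and using \eqref{eq:hedge},
\[
\E\sum_t\mu_t(o)\le(1+4\eta)\E\sum_t\langle\tilde p_t,\mu_t\rangle+\frac1D\E\sum_t\nu_t+D\ln n+2 .
\]
Combining these bounds gives
\[
\sum_iw_i\Big(\frac{\OPT-X_{i-1}}k-(X_i-X_{i-1})\Big)\le9\eta\,\OPT+\frac{D\ln n+2}q .
\]
The left side telescopes to $(\OPT-X_K)-(1-1/k)^K(\OPT-X_0)$. The expected payoff is therefore at least
\[
(1-\eta)X_K\ge(\alpha_k-12\eta)\OPT-(D\ln n+2)/q .
\]
Since $\ell+1\ge\eta^2k$, the last term is $O(nk\log^4(nT)/\varepsilon)$. \qed

\end{document}
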